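# Linear Fingerprints under Cyclic Shifts: The Square Root of the Divisor Count Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sketches can be updated and added together without access to the files they summarize. Andoni, Goldberger, McGregor and Porat (STOC 2013) gave a linear sketch of $\tilde O(t+D(n))$ bits that detects whether two length-$n$ strings agree up to a cyclic shift and $t$ mismatches. Here $D(n)$ is the number of divisors of $n$, and symbols are polynomially bounded integers. They showed that the term $D(n)$ is needed if the sketch must also be homomorphic under rotations.

We show that linearity alone costs quadratically less. We give a linear sketch of $\tilde O(t+\sqrt{D(n)})$ bits that solves the same problem and recovers the shift and the mismatches. More generally, $\tilde O(t+D(n)^{1-1/q})$ bits suffice to detect and recover a $t$-sparse sum of $q$ independently rotated strings. The fully homomorphic sketch is the end of this family, at $q\approx\log n$.

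When symbols range up to $n^2$, these sizes are optimal among all linear sketches up to polylogarithmic factors. For the shift problem, $D(n)^{1/2-o(1)}$ bits are needed even over three letters. Finally, when symbols range up to $n^4$, every linear sketch that approximates the shift distance within a factor $\kappa\le n/2$ needs $\Omega(\sqrt{n/\kappa}/\log n)$ bits.

**Keywords:** fingerprinting; linear sketches; shift distance; lower bounds

## 1. INTRODUCTION

Two parties can check that their files are equal by comparing short random fingerprints, such as those of Karp and Rabin [12]. These fingerprints are linear functions of the file. They can therefore be maintained under arbitrary additive updates, or assembled from contributions held on different machines. This paper determines how long a linear fingerprint must be when one of the files may have been rotated.

**Shift Distance.** Let $\sigma$ rotate a string by one position. The *shift distance* between two strings of length $n$ is
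$$\operatorname{sh}(a,b)=\min_s\|a-\sigma^s b\|_0 ,$$
where $\|\cdot\|_0$ counts nonzero coordinates. Andoni, Indyk and Krauthgamer [3] obtained an $O(\log^2 n)$-approximation from a non-linear sketch of polylogarithmic size. Crouch and McGregor [8] obtained a $(1+\varepsilon)$-approximation, for fixed $\varepsilon$, from a linear sketch of size $\tilde O(\sqrt n)$. Throughout, a tilde hides factors polylogarithmic in $n$.

The work closest to ours is that of Andoni, Goldberger, McGregor and Porat [2]. Their linear sketch has size $\tilde O(t+D(n))$ and computes the shift distance exactly when it is at most $t$. The divisor count $D(n)$ is small for most $n$, but reaches $2^{(1+o(1))\log n/\log\log n}$ infinitely often [10]. Golan, Kociumaka, Kopelowitz, Porat and Uznański [9] later achieved size $\tilde O(t)$ by giving up linearity. To our knowledge, the bound of [2] has remained the best one for linear sketches.

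**Homomorphic Sketches.** The sketch of [2] is also *shift homomorphic*: the sketch of $a$ determines the sketch of $\sigma a$. The matching lower bound in [2] uses this property together with linearity. It gives no bound for other sketches, as was recently noted in [6].

Comparing two strings requires only a limited form of homomorphism, which we quantify as follows. In a *query of order $q$*, the decoder receives sketches of strings $a^{(1)},\dots,a^{(q)}$ and shifts $\mathbf s=(s_1,\dots,s_q)$. The shifts were not known when the strings were sketched. The query concerns the string
$$z=\sigma^{s_1}a^{(1)}+\dots+\sigma^{s_q}a^{(q)}. \tag{1}$$
A sketch that is both linear and shift homomorphic supports queries of every order. The shift distance needs only order two.

### 1.1 Our Results and Discussion

Strings have symbols in $\Sigma_m=\{-m,\dots,m\}$ and are added as integer vectors. This is the addition that the fingerprints of [2] respect. We prove three results.

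1. *Shift Distance Sketch (Theorems 6 and 7).* For $m\le n^{O(1)}$, a linear sketch of $O\big((t+\sqrt{D(n)\log n})\log n\big)$ bits decides whether $\operatorname{sh}(a,b)\le t$. If so, it finds an optimal shift $s$ and the difference $a-\sigma^sb$. For $2\le q\le 1+\log n$, a linear sketch of $\tilde O(t+D(n)^{1-1/q})$ bits decides whether the string (1) is $t$-sparse, and recovers it if it is. For $t=0$ and $q=2$, sketch size and query time can both be made $\tilde O(\sqrt{D(n)})$.

2. *Cyclic Shift Lower Bound (Theorem 10).* For $m\ge n^2$, every linear sketch that decides whether $\operatorname{sh}(a,b)=0$ has $\Omega(\sqrt{D(n)/\log D(n)})$ bits. For the same alphabets, deciding whether (1) is zero takes $\tilde\Omega(D(n)^{1-1/q})$ bits. Deciding whether $\operatorname{sh}(a,b)=0$ takes $D(n)^{1/2-o(1)}$ bits already for $m=1$.

Thus, for $n^2\le m\le n^{O(1)}$, the optimal size of a linear sketch for $t$-sparse recovery in queries of order $q$ is
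$$\tilde\Theta\big(t+D(n)^{1-1/q}\big).$$
Our order-two sketch is in general not shift homomorphic, and the lower bound of [2] shows that such a concession is necessary. Once $q$ exceeds the number of distinct prime factors of $n$, our construction is shift homomorphic and yields the upper bound of [2]. The second result also shows that no linear sketch matches the $\tilde O(t)$ bound of [9].

3. *Approximation Lower Bound (Theorem 12).* For $m\ge n^4$ and $t<n$, every linear sketch that distinguishes $\operatorname{sh}(a,b)\le t$ from $\operatorname{sh}(a,b)=n$ has $\Omega(\sqrt t/\log n)$ bits.

The authors of [2] asked for a sketch that approximates large shift distances multiplicatively. For linear sketches over large alphabets, the third result shows that the $\sqrt n$ dependence in [8] cannot be improved beyond polylogarithmic factors, even if a polylogarithmic approximation is accepted.

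## 2. TECHNIQUES AND PRELIMINARIES

We assume $n\ge3$. Positions are indexed by $\mathbb Z_n$, with $(\sigma a)_i=a_{i-1}$, and $\delta_i$ is the $i$-th unit vector. Logarithms are in base two. We write $D=D(n)$, and we let $E\le1+\log n$ be one more than the largest exponent in the prime factorization of $n$. We use the standard bound $D(n)=n^{o(1)}$ [10].

A *linear sketch of $S$ bits* is a random homomorphism $L$ from $\mathbb Z^n$ to an abelian group of order at most $2^S$. The decoder knows the random choices. This covers every map $L:\mathbb Z^n\to\{0,1\}^S$ for which $L(x)$ and $L(y)$ determine $L(x+y)$. It also covers integer matrices applied to bounded inputs, since their outputs can be stored modulo a large enough integer. Query times exclude the setup that does not depend on the input.

### 2.1 Our Techniques

The sketch of [2] evaluates $f_a(X)=\sum_{i=0}^{n-1}a_iX^i$ at one root of unity of each order $d\mid n$, modulo a random prime. Write $n=n_1n_2$ with coprime factors. The $D$ evaluations then form a matrix $F_a$, with a row for each divisor of $n_1$ and a column for each divisor of $n_2$. Rotating $a$ multiplies this matrix by a diagonal matrix on each side.

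We store only $\alpha_1^{\mathsf T}F_a$ and $F_a\alpha_2$, for random vectors $\alpha_1,\alpha_2$. If $F_a=\Delta_1F_b\Delta_2$, then
$$(\alpha_1^{\mathsf T}F_a)\,\Delta_2^{-1}\alpha_2=\alpha_1^{\mathsf T}\Delta_1\,(F_b\alpha_2).$$
Both sides can be computed from the sketches, and they almost certainly differ if $F_a\ne\Delta_1F_b\Delta_2$. This is in the spirit of the baby-step giant-step method, which gives the $\sqrt n$ bound mentioned above, and of the row-and-column protocols for equality [1, 4]. Here the splitting is applied to the divisors of $n$.

For the lower bounds, let $K$ be the kernel of an arbitrary linear sketch. Short vectors of $K$ are invisible to it. Hence a difference that splits into short vectors of $\sigma^{s_1}K$ and $\sigma^{s_2}K$ is invisible at the alignment $(s_1,s_2)$.

Our main lemma shows that, for most alignments, the invisible differences include all rotations of the short vectors in some subgroup of index $2^{\tilde O(S^2)}$. In this sense a linear sketch of $S$ bits sees no more than a shift-homomorphic sketch of $\tilde O(S^2)$ bits. For order $q$, the exponent $2$ becomes $q/(q-1)$. The proof resembles the linear-independence proofs of Bollobás's set-pair theorem [5]. It uses only relations with coefficients $\pm1$, so it applies to bounded alphabets.

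### 2.2 Number Theory and Counting Preliminaries

Let $\Phi_d$ be the $d$-th cyclotomic polynomial. Call a divisor $d$ of $n$ *active* in $z\in\mathbb Z^n$ if $\Phi_d\nmid f_z$. In any field, an element of multiplicative order $d$ is a root of $\Phi_d$. So if $d$ is not active, $f_z$ vanishes at all such elements. The following partial converse is the resultant argument of [2].

**Lemma 1 (Active Divisors).** *Every nonzero $z\in\mathbb Z^n$ has an active divisor. If $d$ is active, then the product $N_d$ of $f_z(\zeta)$ over the primitive complex $d$-th roots of unity is a nonzero integer. Moreover, for all but at most $n\log\|z\|_1$ primes $p$, the polynomial $f_z$ has no root of order $d$ in $\mathbb F_p^\times$.*

*Proof.* The $\Phi_d$ with $d\mid n$ are distinct irreducible polynomials with product $X^n-1$. They cannot all divide a nonzero polynomial of degree less than $n$. The number $N_d$ is the resultant of $\Phi_d$ and $f_z$. It is an integer, and for active $d$ it is nonzero by irreducibility. A common root of the two polynomials modulo $p$ forces $p\mid N_d$. Finally, $|N_d|\le\|z\|_1^n$. □

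**Lemma 2 (Supply of Primes).** *For every integer $W\ge n$, there are $W$ primes $p\equiv1\pmod n$ with $W<p\le W^{O(1)}$.*

*Proof.* Linnik's theorem [13] states that each invertible residue class modulo $N\ge2$ contains a prime of size $N^{O(1)}$. Take a prime $r\in(2W,4W]$. There are $r-1\ge2W$ invertible classes modulo $nr$ that reduce to $1$ modulo $n$. Take the least prime in each, and discard those that are at most $W$. □

**Lemma 3 (Balanced Factorization).** *For every $q\ge2$, we can write $n=n_1\cdots n_q$ with pairwise coprime factors such that $D/D(n_j)\le(DE)^{1-1/q}$ for all $j$.*

*Proof.* Start with all $n_j=1$. Assign the maximal prime powers of $n$ one at a time, each to a factor that currently has the fewest divisors. Each step multiplies the smallest $D(n_j)$ by at most $E$. So the invariant $\max_jD(n_j)\le E\min_jD(n_j)$ is preserved. At the end, $D=\prod_iD(n_i)\le E^{q-1}D(n_j)^q$ for every $j$. □

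The last lemma is the usual bound on the size of a dissociated set; see [14].

**Lemma 4 (Signed Relations).** *Let $K\le\mathbb Z^n$ have index at most $2^S$, and let $y_1,\dots,y_N\in\mathbb Z^n$. Call $j$ dependent if $y_j+\sum_{i\in J}\pm y_i\in K$ for some set $J\not\ni j$ with $|J|\le S$ and some choice of signs. Then all but at most $S$ indices are dependent.*

*Proof.* Among any $S+1$ indices, two different subsets have sums that agree modulo $K$. Subtracting these sums shows that one of the $S+1$ indices is dependent. □

## 3. UPPER BOUNDS

We first test whether the string (1) is zero. We then show how to find an unknown shift quickly, and finally we allow mismatches. Throughout this section, $1\le m\le n^{O(1)}$ and $2\le q\le1+\log n$.

### 3.1 The Basic Sketch

**Theorem 5 (Order-$q$ Fingerprint).** *There is a linear sketch $L$ of $O\big(q(DE)^{1-1/q}\log n\big)$ bits whose random choices define, for each $\mathbf s\in\mathbb Z_n^q$, a linear form $\Psi_{\mathbf s}$ from $\mathbb Z^n$ to a finite field. The following properties hold.*

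1. *Evaluation: for every $j$ and every $a$, the value $\Psi_{\mathbf s}(\sigma^{s_j}a)$ can be computed from $L(a)$ and $\mathbf s$.*
2. *Soundness: for each fixed $\mathbf s$ and each fixed $z\ne0$ with $\|z\|_\infty\le2qm$, we have $\Pr[\Psi_{\mathbf s}(z)=0]=O(n^{-3})$.*
3. *Shift homomorphism: if $q$ exceeds the number of distinct prime factors of $n$, then $L(a)$ determines $L(\sigma a)$.*

By the first property and linearity, the decoder can compute $\Psi_{\mathbf s}(z)$ for the string $z$ in (1). By the second, this value tells it whether $z=0$.

**Sketch Outline.** Fix $n_1,\dots,n_q$ as in Lemma 3. Let $\mathcal P$ be the set of primes from Lemma 2 with $W=(nm)^5$.

1. *Initialization.* Choose $p\in\mathcal P$ uniformly. Fix $\omega\in\mathbb F_p^\times$ of order $n$, and put $\omega_d=\omega^{n/d}$. For each $j$ and each $d\mid n_j$, choose $\alpha_j(d)\in\mathbb F_p^\times$ uniformly and independently.

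2. *Table of evaluations.* For $\mathbf d=(d_1,\dots,d_q)$ with $d_j\mid n_j$, define
$$F_a(\mathbf d)=f_a(\omega_{d_1}\cdots\omega_{d_q}).$$

3. *Sketch construction.* Write $\mathbf d_{-j}$ for $\mathbf d$ with its $j$-th entry removed. For every $j$ and every $\mathbf d_{-j}$, store
$$C_{a,j}(\mathbf d_{-j})=\sum_{d_j\mid n_j}\alpha_j(d_j)F_a(\mathbf d).$$

4. *Fingerprint.* Given $\mathbf s$, put $\beta_j(d)=\alpha_j(d)\,\omega_d^{-s_j}$ and
$$\Psi_{\mathbf s}(z)=\sum_{\mathbf d}\beta_1(d_1)\cdots\beta_q(d_q)\,F_z(\mathbf d).$$

*Example 1.* If $n$ is a product of six distinct primes and $q=2$, the table is $8\times8$. We store 16 field elements in place of its 64 entries.

**Details and Analysis.** Every stored value is linear in $a$. There are $\sum_jD/D(n_j)\le q(DE)^{1-1/q}$ values, each of $O(\log n)$ bits.

*Evaluation.* All evaluation points are $n$-th roots of unity, so
$$F_{\sigma^sa}(\mathbf d)=(\omega_{d_1}\cdots\omega_{d_q})^sF_a(\mathbf d). \tag{2}$$
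For $s=s_j$, the factor $\omega_{d_j}^{s_j}$ cancels the factor $\omega_{d_j}^{-s_j}$ in $\beta_j(d_j)$. Hence
$$\Psi_{\mathbf s}(\sigma^{s_j}a)=\sum_{\mathbf d_{-j}}\Big(\prod_{i\ne j}\alpha_i(d_i)\,\omega_{d_i}^{\,s_j-s_i}\Big)C_{a,j}(\mathbf d_{-j}). \tag{3}$$
This expression depends on $a$ only through stored values. For $q=2$ it can be computed in $\tilde O(\sqrt D)$ time.

*Soundness.* Let $d=d_1\cdots d_q$ be active in $z$, with $d_j\mid n_j$. The $d_j$ are pairwise coprime, so $\omega_{d_1}\cdots\omega_{d_q}$ has order $d$. By Lemma 1, $F_z(\mathbf d)\ne0$ except with probability $n\log(2qmn)/W=O(n^{-3})$.

Fix a prime for which $F_z(\mathbf d)\neq0$. Then $\Psi_{\mathbf s}(z)$ is a nonzero polynomial of degree $q$ in the variables $\beta_j(\cdot)$. These variables are independent and uniform in $\mathbb F_p^\times$. By the Schwartz–Zippel lemma, the polynomial vanishes with probability at most $q/(p-1)=O(n^{-3})$.

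*Shift homomorphism.* If $q$ exceeds the number of distinct prime factors, then some $n_j$ equals $1$. In that case $C_{a,j}$ is the whole table $F_a$, multiplied by the known nonzero scalar $\alpha_j(1)$. Equation (2) then gives $F_{\sigma a}$, and hence $L(\sigma a)$. This proves Theorem 5. □

### 3.2 Reducing the Query Time

The order-two sketch decides whether $\operatorname{sh}(a,b)=0$ by testing $a-\sigma^sb$ for all $n$ values of $s$. To avoid this enumeration, [2] computes $s$ modulo suitable active divisors and applies the Chinese Remainder Theorem. That takes $\tilde O(D)$ time plus the cost of discrete logarithms.

We follow the same plan with two changes. We find active divisors by the standard method of $\ell_0$-sampling (see [11]), because the table is no longer stored. We also read the shift from a complex phase, which removes the discrete logarithms.

**Theorem 6 (Fast Shift Recovery).** *There is a linear sketch of $\tilde O(\sqrt D)$ bits with the following property. Given sketches of $a,b\in\Sigma_m^n$, the decoder finds an $s$ with $a=\sigma^sb$, or reports that none exists. It runs in time $\tilde O(\sqrt D)$ and errs with probability $O(n^{-2})$.*

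*Proof.* We append polylogarithmically many values to the order-two sketch.

For each prime power $r^e\mid n$ with $e\ge1$, and each $k\in\{1,\dots,\lceil\log D\rceil+1\}$, draw $C\log n$ independent sets, where $C$ is a large constant. Each set $X$ contains each divisor of $n$ that is a multiple of $r^e$ independently with probability $2^{-k}$. There are $O(\log^3n)$ sets in total.

For each set $X$ and each $d\in X$, choose a fresh uniform $\xi_d\in\mathbb F_p$ and a fresh uniform primitive complex $d$-th root of unity $\zeta_d$. Put $U=nm$, and store
$$u_0(a)=\sum_{d\in X}f_a(\omega_d),\qquad u_1(a)=\sum_{d\in X}d\,f_a(\omega_d),\qquad u_2(a)=\sum_{d\in X}\xi_df_a(\omega_d),$$
$$w(a)=\sum_{i=0}^{n-1}a_i\Big[\sum_{d\in X}\zeta_d^{\,i}\Big].$$
The brackets round real and imaginary parts to the nearest multiples of $U^{-4}$. Thus $U^4w(a)$ consists of two integer linear forms, whose values on $\Sigma_m^n$ fit in $O(\log n)$ bits.

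*Finding active divisors.* By Lemma 1 and a union bound, with probability $1-O(n^{-2})$ the divisors with $f_b(\omega_d)\ne0$ are exactly those active in $b$. Assume that this holds. Say that $X$ *isolates* $d$ if $d$ is its only active member.

The decoder labels $X$ with $d$ if
$$u_0(b)\ne0,\qquad u_1(b)/u_0(b)=d\in X,\qquad u_2(b)=\xi_du_0(b).$$
A set that isolates $d$ gets the label $d$, and a set with no active member gets no label. A set with two or more active members gets a label with probability at most $1/p$. Indeed, the candidate label does not depend on the $\xi$'s, and the last equation involves $\xi_{d'}$ for some other active $d'$. So we may assume that all labels are correct.

*Reading the shift.* Suppose that $a=\sigma^sb$, so that $a$ and $b$ have the same active divisors. If $X$ isolates $d$, then $w(a)$ and $w(b)$ are within $U^{-3}$ of $\zeta_d^sf_b(\zeta_d)$ and $f_b(\zeta_d)$, respectively. The decoder uses $X$ only if $|w(b)|\ge1/(2U)$. In that case
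$$\big|w(a)/w(b)-\zeta_d^s\big|\le4U^{-2}<2/n .$$
Distinct $d$-th roots of unity are at least $4/n$ apart. Rounding the ratio to the nearest one therefore reveals $\zeta_d^s$, and hence $s\bmod d$.

For active $d$, the values $|f_b(\zeta)|$ at the primitive $d$-th roots are at most $U$. By Lemma 1, their product is at least $1$. So at least half of them are at least $1/U$, and an isolating set is used with probability at least $1/2$.

Suppose that $r^e$ has $N\ge1$ active multiples, and take $k=\lceil\log N\rceil+1$. Each corresponding set isolates one of them with probability $N2^{-k}(1-2^{-k})^{N-1}\ge1/8$. Hence, with probability $1-O(n^{-2})$, every prime power that divides an active divisor also divides one of the moduli obtained.

The Chinese Remainder Theorem then gives an $s'$ with $s'\equiv s\pmod d$ for all active $d$. The string $\sigma^sb-\sigma^{s'}b$ has no active divisor, so it is zero.

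*Verification.* Computing $s'$ takes polylogarithmic time. The decoder answers negatively if the congruences are inconsistent. Otherwise it tests $a-\sigma^{s'}b$ using (3). With probability $1-O(n^{-2})$ this test is correct for all $n$ shifts at once, so it does not matter how $s'$ was obtained. □

### 3.3 Extension to Mismatches

As in [2], we use Reed–Solomon syndromes to propose a sparse difference and the fingerprint to verify it.

**Theorem 7 (Main Theorem).** *Let $1\le m\le n^{O(1)}$, $0\le t\le n$ and $2\le q\le1+\log n$. There is a linear sketch of*
$$O\Big(\big(t+q\,(DE)^{1-1/q}\big)\log n\Big)$$
*bits with the following properties.*

1. *Sparse recovery: for each query of order $q$ on strings in $\Sigma_m^n$, the decoder outputs the string $z$ of (1) if $\|z\|_0\le t$, and otherwise reports that $\|z\|_0>t$. It errs with probability $O(n^{-3})$.*
2. *Shift distance: for $q=2$ and $a,b\in\Sigma_m^n$, the decoder decides whether $\operatorname{sh}(a,b)\le t$. If so, it returns an optimal shift $s$ and $a-\sigma^sb$. It errs with probability $O(n^{-2})$ and takes expected time $\tilde O(n(t+\sqrt D))$.*
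3. *Shift homomorphism: if $q$ exceeds the number of distinct prime factors of $n$, then the sketch of $a$ determines that of $\sigma a$.*

*Proof.* Fix, non-randomly, a prime $p_0\in\mathcal P$ and an element $\rho\in\mathbb F_{p_0}^\times$ of order $n$. Append the syndromes $f_a(\rho^i)$, for $0\le i<2t$, to the sketch of Theorem 5. They are linear and shift homomorphic. This gives the third property, and it lets the decoder compute the syndromes of $z$.

The syndrome map is given by a Vandermonde matrix with distinct nodes and $2t$ rows, and $p_0>2qm$. So at most one integer vector $v$ with $\|v\|_0\le t$ and $\|v\|_\infty\le qm$ has the same syndromes as $z$. The decoder outputs $v$ if it exists and satisfies $\Psi_{\mathbf s}(v)=\Psi_{\mathbf s}(z)$. Otherwise it reports that $\|z\|_0>t$.

If $\|z\|_0\le t$, then $v=z$ and the answer is correct. If $\|z\|_0>t$ and $v$ exists, then $z-v$ is a nonzero vector that does not depend on the random choices. By soundness, $v$ is rejected with probability $1-O(n^{-3})$. This proves the first property.

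For the second, apply the first to $a-\sigma^sb$ for every $s$, and take a union bound. Given a table of the powers of $\rho$, syndrome decoding takes expected time $\tilde O(t)$; see [7]. To evaluate $\Psi_{\mathbf s}(v)$, tabulate
$$\psi_j(i)=\sum_{d\mid n_j}\alpha_j(d)\,\omega_d^{\,i}\qquad(j=1,2,\ i\in\mathbb Z_n)$$
once, in time $\tilde O(n\sqrt D)$. Then $\Psi_{\mathbf s}(v)=\sum_iv_i\,\psi_1(i-s_1)\,\psi_2(i-s_2)$. Together with (3), each shift costs $\tilde O(t+\sqrt D)$. □

## 4. LOWER BOUNDS

We first describe a large family of differences that a given linear sketch cannot detect. We then apply this description to exact testing and to approximation.

Each proof uses two input distributions that do not depend on $L$. We show that for every fixed $L$, no decoder can tell which of the two was used with probability above $0.51+o(1)$, when each is chosen with probability $1/2$. A correct randomized sketch would do so with probability at least $2/3-o(1)$, a contradiction. Every correct sketch has $S\ge1$, so we may assume that $n$ is large.

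### 4.1 Hidden Vectors

Fix $L$, and let $K=\ker L$, a subgroup of index at most $2^S$. Fix also a set of positions $P\subseteq\mathbb Z_n$. Its choice matters only for the three-letter bound.

Call a vector *$R$-bounded* if it is supported on $P$ and its entries have absolute value at most $R$. Call $z$ *$R$-hidden at* $\mathbf s\in\mathbb Z_n^q$ if
$$z=k_1+\dots+k_q\quad\text{for some $R$-bounded vectors }k_j\in\sigma^{s_j}K .$$
A signed sum of $N$ vectors that are $R$-hidden at $\mathbf s$ is $NR$-hidden at $\mathbf s$.

**Lemma 8 (Symmetrization).** *Let $q\ge2$ and $R\ge1$, and let $B\subseteq\mathbb Z_n$ be nonempty. Put*
$$\ell=\big\lceil(q-1)(200S)^{1/(q-1)}\big\rceil,\qquad S^*=S\,\ell\,(\lceil\log|B|\rceil+1)=O\big(qS^{q/(q-1)}\log(2|B|)\big).$$
*For at least 99% of all $\mathbf s\in\mathbb Z_n^q$, there is a subgroup $K^*\le\mathbb Z^n$ of index at most $2^{S^*}$ with the following property. If $y\in K^*$, $b\in B$, and $\sigma^by$ is $R$-bounded, then $\sigma^by$ is $(S+1)R$-hidden at $\mathbf s$.*

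*Proof.* For a tuple $A$ of shifts, let $K_A=\bigcap_{r\in A}\sigma^rK$. Its index is at most $2^{S|A|}$, and $\sigma^bK_A=K_{A+b}$. Say that $A$ *covers* $\mathbf s$ if every $R$-bounded vector in $K_A$ is $(S+1)R$-hidden at $\mathbf s$.

*Step 1: a random tuple covers a random $\mathbf s$.* Take any shifts $r_0,\dots,r_\ell$, and write $K_i=\sigma^{r_i}K$. For a set $T\subseteq\{1,\dots,\ell\}$ of size $q-1$, write $\bar T=\{1,\dots,\ell\}\setminus T$. Call $T$ *bad* if $(r_i)_{i\in\bar T}$ does not cover $(r_0,(r_i)_{i\in T})$. We claim that at most $S$ sets are bad.

For each bad $T$, choose an $R$-bounded witness $y_T\in\bigcap_{i\in\bar T}K_i$ that is not $(S+1)R$-hidden at $(r_0,(r_i)_{i\in T})$. Suppose that more than $S$ sets are bad. Lemma 4, applied to $K_0$ and the witnesses, gives a bad set $T$ with
$$k_0:=y_T+\sum_{T'\in J}\pm y_{T'}\in K_0,\qquad T\notin J,\quad|J|\le S .$$
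Each $T'\in J$ has the same size as $T$ and differs from it. So there is an $i\in T\setminus T'$, and for this $i$ we have $y_{T'}\in K_i$. Assign each term of the sum to one such $i$, and move it to the other side. We obtain
$$y_T=k_0+\sum_{i\in T}k_i,\qquad k_i\in K_i .$$
Every summand is a signed sum of at most $S+1$ witnesses, so it is $(S+1)R$-bounded. This contradicts the choice of $y_T$ and proves the claim.

Now let the $r_i$ be independent and uniform. All sets $T$ are equally likely to be bad, and their number is
$$\binom{\ell}{q-1}\ge\Big(\frac{\ell}{q-1}\Big)^{q-1}\ge200S .$$
Hence a uniform tuple $A$ of length $\ell-q+1$ fails to cover an independent uniform $\mathbf s$ with probability at most $1/200$.

*Step 2: all rotations in $B$.* By Markov's inequality, at least 99% of the tuples $\mathbf s$ are covered by a uniform $A$ with probability at least $1/2$. Fix such an $\mathbf s$. Draw $g=\lceil\log|B|\rceil+1$ independent uniform tuples $A_1,\dots,A_g$.

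For each $b$, the tuples $A_i+b$ are again independent and uniform. So none of them covers $\mathbf s$ with probability at most $2^{-g}<1/|B|$. We can therefore fix the $A_i$ so that, for every $b\in B$, some $A_i+b$ covers $\mathbf s$.

Let $K^*=\bigcap_iK_{A_i}$. If $y\in K^*$, then $\sigma^by\in K_{A_i+b}$ for every $i$, and the lemma follows. □

We next define the hard inputs. Given $\mathbf s$, a vector $z$ and an integer $M\ge1$, draw $c_1,\dots,c_{q-1}$ independently and uniformly from $\Sigma_M^n$. Put
$$c_q=z-\sum_{j<q}c_j,\qquad a^{(j)}=\sigma^{-s_j}c_j .$$
Denote this distribution by $\mathcal I(\mathbf s,z)$. Under it, the string (1) always equals $z$.

**Lemma 9 (Indistinguishability).** *If $z-z'$ is $R$-hidden at $\mathbf s$, then the laws of $(L(a^{(1)}),\dots,L(a^{(q)}))$ under $\mathcal I(\mathbf s,z)$ and $\mathcal I(\mathbf s,z')$ have total variation distance at most $qnR/M$.*

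*Proof.* Write $z-z'=\sum_jk_j$ as in the definition. In a sample from $\mathcal I(\mathbf s,z)$, replace each $c_j$ by $c_j-k_j$. No sketch changes, because $\sigma^{-s_j}k_j\in K$. The sum of the $c_j$ becomes $z'$. Each of the $(q-1)n$ independent uniform coordinates has been translated by at most $R$, which changes its law by at most $R/(2M+1)$. □

For $q=2$, we view $\mathcal I(\mathbf s,z)$ as a shift distance instance with $a=a^{(1)}$ and $b=-a^{(2)}$. These strings are rotations of $c_1$ and $c_1-z$. At the *intended* alignment, their Hamming distance is $\|z\|_0$. At any other alignment, each position compares two different coordinates of $c_1$. Hence
$$\Pr[\text{a given position matches at a given unintended alignment}]\le1/M. \tag{4}$$

### 4.2 Cyclic Shift Lower Bound

**Theorem 10.** *Consider a linear sketch of $S$ bits whose decoder is correct with probability at least $2/3$ on every input over $\Sigma_m$.*

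*(a) If $m\ge n^2$ and the decoder decides whether $\operatorname{sh}(a,b)=0$, then $S=\Omega(\sqrt{D/\log D})$.*

*(b) If $m\ge n^2$, $2\le q\le1+\log n$, and the decoder decides whether the string (1) is zero, then $S=\Omega\big((D/(q\log D))^{1-1/q}\big)$.*

*(c) If $m\ge1$ and the decoder decides whether $\operatorname{sh}(a,b)=0$, then $S\ge D^{1/2-o(1)}$ as $D\to\infty$.*

A decoder that recovers $t$-sparse differences also needs $\Omega(t)$ bits. Indeed, with all other strings set to zero, it must recover each of the $2^t$ binary strings supported on $t$ given positions, so $2^S\ge\frac23\,2^t$. Thus Theorem 7 is optimal up to polylogarithmic factors for $m\ge n^2$.

To prove Theorem 10, we construct one difference $z_d$ for each divisor $d$ and show that a small sketch misses most of them.

**The Hard Differences.** Let $y_d\in\{0,1\}^n$ be the indicator of the multiples of $d$ in $\mathbb Z_n$. Write $v_r$ for the exponent of a prime $r$. For each prime $r\mid d$, let $h(r,d)$ be the largest divisor $h$ of $n$ with $v_r(h)=v_r(d)-1$. Define
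$$G_d=\prod_{\text{prime }r\mid d}\big(1-\sigma^{h(r,d)}\big),\qquad z_d=G_d\,y_d .$$

*Example 2.* For $n=6$ and $d=3$, we have $G_3=1-\sigma^2$ and $z_3=(1,0,-1,1,0,-1)$. The operator $G_3$ annihilates $y_1$ and $y_2$.

We need three facts.

(i) *$G_dy_{d'}=0$ unless $d\mid d'$.* If $v_r(d')<v_r(d)$, then $d'\mid h(r,d)$. So $\sigma^{h(r,d)}$ fixes $y_{d'}$.

(ii) *$z_d$ is a nonzero vector in $\{-1,0,1\}^n$.* Modulo $r^{v_r(d)}$, the number $h(r,d)$ is nonzero, while $h(r',d)$ is zero for $r'\ne r$. So the subset sums of the numbers $h(r,d)$ are distinct modulo $d$. The rotations of $y_d$ that make up $z_d$ therefore have disjoint supports.

(iii) *There is a set $B\subseteq\mathbb Z_n$ with $|B|\le D$ such that each $G_d$ is a signed sum of at most $D$ rotations $\sigma^b$ with $b\in B$.* Take $B=\{\sum_{r\mid d}h(r,d):d\mid n\}$. Since $h(r,d)$ depends only on $r$ and $v_r(d)$, each subset sum for $d$ is the full sum for some divisor of $d$.

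Given a set $\mathcal D$ of divisors of $n$, let
$$P=\bigcup_{d\in\mathcal D,\ b\in B}(b+d\,\mathbb Z_n).$$
Apply Lemma 8 with this $P$, this $B$ and $R=D$. It gives $S^*=O(qS^{q/(q-1)}\log D)$.

**Claim 11.** *Suppose that $S^*\le|\mathcal D|/100$. For independent uniform $\mathbf s\in\mathbb Z_n^q$ and $d\in\mathcal D$, the vector $z_d$ is $D^3$-hidden at $\mathbf s$ with probability at least $0.98$.*

*Proof.* Note that $S+1\le D$. Fix an $\mathbf s$ for which Lemma 8 provides a subgroup $K^*$. Call $d\in\mathcal D$ *exposed* if $z_d$ is not $D^3$-hidden at $\mathbf s$. It suffices to show that at most $S^*$ divisors are exposed.

Otherwise, Lemma 4 gives a nonempty signed sum $y=\sum\pm y_{d'}\in K^*$ over distinct exposed divisors. Let $d$ be the largest divisor in this sum. By (i), $G_dy=\pm z_d$.

For each $b\in B$, the vector $\sigma^by$ is $D$-bounded, and hence $(S+1)D$-hidden. By (iii), $z_d$ is $(S+1)D^2$-hidden. So $d$ is not exposed, a contradiction. □

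*Proof of Theorem 10.*

**Large Alphabets.** Let $\mathcal D$ contain all divisors of $n$, and suppose that $S^*\le D/100$. Put $M=\lfloor(m-1)/(q-1)\rfloor$. Draw $\mathbf s$ and $d$ uniformly, and reveal both to the decoder. The two input distributions are $\mathcal I(\mathbf s,0)$ and $\mathcal I(\mathbf s,z_d)$. By (ii), all symbols lie in $\Sigma_m$.

By Claim 11 and Lemma 9, the expected total variation distance between the two laws of the sketches is at most
$$0.02+qnD^3/M=0.02+o(1).$$
Here we used $m\ge n^2$, $q\le1+\log n$ and $D=n^{o(1)}$.

A decoder as in (b) distinguishes the two cases, because $z_d\ne0$. So does a decoder as in (a), with $q=2$. In the first case $\operatorname{sh}(a,b)=0$. In the second, (4) shows that $\operatorname{sh}(a,b)>0$ except with probability $n/M=o(1)$.

This contradiction shows that $S^*>D/100$. Thus $qS^{q/(q-1)}\log D=\Omega(D)$, which proves (a) and (b).

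**Three Letters.** Let $q=2$ and $\mathcal D=\{d\mid n:d\ge D^6\sqrt n\}$. Then
$$|P|\le D^2\cdot\frac{\sqrt n}{D^6}=\frac{\sqrt n}{D^4}.$$

We first check that $|\mathcal D|\ge D^{1-o(1)}$. Let $n_0$ be the least divisor of $n$ that is at least $D^{12}$. It exists for large $n$. For a prime $r\mid n_0$ we have $n_0/r<D^{12}$, so $D(n_0)\le2D(n_0/r)=D^{o(1)}$. At least half of the divisors $d'$ of $n/n_0$ satisfy $d'\ge\sqrt{n/n_0}$, and each of these gives $n_0d'\in\mathcal D$. Hence $|\mathcal D|\ge D(n/n_0)/2\ge D/(2D(n_0))$.

Since $S^*=O(S^2\log D)$, it remains to rule out $S^*\le|\mathcal D|/100$. Suppose that this inequality holds.

Draw $\mathbf s$ and $d\in\mathcal D$ uniformly, and reveal them. Write $z_d=z^+-z^-$ with $z^\pm\in\{0,1\}^n$, and draw $c$ uniformly from $\{-1,0\}^n$. Let $a=\sigma^{-s_1}(c+z^-)$. The two cases are
$$b=\sigma^{-s_2}(c+z^-)\qquad\text{and}\qquad b=\sigma^{-s_2}(c+z^+).$$
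All symbols lie in $\Sigma_1$.

In the first case, $\operatorname{sh}(a,b)=0$. In the second, $\operatorname{sh}(a,b)=0$ requires $\sigma^u(c+z^-)=c+z^+$ for some $u\ne0$. The permutation $\sigma^u$ has at most $n/2$ cycles, and on each cycle this equation determines $c$ from a single entry. So the event has probability at most $n2^{-n/2}$.

Define the homomorphism $\Lambda(x)=(L(\sigma^{-s_1}x),L(\sigma^{-s_2}x))$. Let $\varepsilon_i(\mathbf s)$ be the total variation distance between the laws of $\Lambda(c)$ given $c_i=-1$ and given $c_i=0$. These two laws are translates of each other by $\Lambda(\delta_i)$, and the law of $\Lambda(c)$ is their average. So translating $\Lambda(c)$ by $\pm\Lambda(\delta_i)$ changes its law by at most $\varepsilon_i$. By the triangle inequality,
$$d_{TV}\big(\Lambda(c),\Lambda(c)+\Lambda(k)\big)\le\sum_i|k_i|\,\varepsilon_i\qquad\text{for every }k\in\mathbb Z^n. \tag{5}$$

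Pinsker's inequality gives $I(c_i;\Lambda(c))\ge\varepsilon_i^2/2$, in nats. The $c_i$ are independent, so these mutual informations sum to at most the entropy of $\Lambda(c)$, which is at most $2S\ln2$. Hence $\sum_i\varepsilon_i^2\le3S$ for every $\mathbf s$.

Adding the same amount to $i$, $s_1$ and $s_2$ leaves $\varepsilon_i(\mathbf s)$ unchanged. So $\mathbb E_{\mathbf s}\,\varepsilon_i$ does not depend on $i$, and by Cauchy–Schwarz it is at most $\sqrt{3S/n}$.

By Claim 11, with probability at least $0.98$ we have $z_d=k+k'$ for $D^3$-bounded vectors $k\in\sigma^{s_1}K$ and $k'\in\sigma^{s_2}K$. Then $\Lambda(k)=(0,L(\sigma^{-s_2}z_d))$. So the pair of sketches is $\Lambda(c)+\Lambda(z^-)$ in the first case, and $\Lambda(c)+\Lambda(z^-)+\Lambda(k)$ in the second. By (5), the expected total variation distance is at most
$$0.02+D^3\,|P|\sqrt{3S/n}\le0.02+\sqrt{3S}/D=0.02+o(1).$$
This contradicts the correctness of the decoder and proves (c). □

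### 4.3 Approximation Lower Bound

**Theorem 12.** *Let $m\ge n^4$ and $1\le t<n$. Suppose that a linear sketch of $S$ bits distinguishes $\operatorname{sh}(a,b)\le t$ from $\operatorname{sh}(a,b)=n$ for $a,b\in\Sigma_m^n$, with probability at least $2/3$. Then $S=\Omega(\sqrt t/\log n)$.*

The idea is that random errors in about $S^2$ positions mask a change to every position.

*Proof.* Apply Lemma 8 with $q=2$, $P=B=\mathbb Z_n$ and $R=n$. Then $S^2\le S^*=O(S^2\log n)$. Put $h=2S^*$ and $g=\lceil\log n\rceil+7$. We show that $gh>t$, which implies the theorem.

Suppose instead that $gh\le t$. In particular, $S^*<n$ and $S<\sqrt n$. Draw $g$ groups, each of $h$ independent uniform positions. Let $T$ be the set of all positions drawn, so that $|T|\le t$.

*Moving each position into $T$.* Fix an $\mathbf s$ for which Lemma 8 provides a subgroup $K^*$. Fix a position $x_0=i$, and consider one group $x_1,\dots,x_h$. For an independent uniform $r\in\mathbb Z_n$, the positions $x_0-r,\dots,x_h-r$ are independent and uniform.

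Apply Lemma 4 to $K^*$ and the unit vectors at these positions. By symmetry, index $0$ is dependent with probability at least $1-S^*/(h+1)\ge1/2$. In that case there is a $y\in K^*$ with
$$\sigma^ry=\delta_i-v^{(i)},\qquad\operatorname{supp}v^{(i)}\subseteq\{x_1,\dots,x_h\},\qquad\|v^{(i)}\|_1\le S^* .$$
This vector is $n$-bounded, so it is $(S+1)n$-hidden at $\mathbf s$.

Thus each group supplies such a vector $v^{(i)}$ with probability at least $1/2$, independently of the other groups. With probability at least $1-n2^{-g}\ge0.99$, we obtain one for every $i$.

Summing over $i$ gives the following. With probability at least $0.98$ over uniform $\mathbf s$ and the choice of $T$, there is a vector $v$ supported on $T$ such that $\|v\|_1\le n^2$ and $\mathbf 1-v$ is $(S+1)n^2$-hidden at $\mathbf s$. Here $\mathbf 1$ is the all-ones vector.

*The two distributions.* Reveal $\mathbf s$ and $T$ to the decoder. Let $u$ be supported on $T$, with independent entries uniform in $\{0,\dots,n^3\}$. Put $M=\lfloor m/2\rfloor$. The two cases are $\mathcal I(\mathbf s,u)$ and $\mathcal I(\mathbf s,u+\mathbf 1)$, and all symbols lie in $\Sigma_m$.

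In the first case, $\operatorname{sh}(a,b)\le|T|\le t$. In the second, all $n$ positions differ at the intended alignment. By (4), we then have $\operatorname{sh}(a,b)=n$ except with probability $n^2/M=o(1)$.

Suppose that $v$ exists. It depends only on $L$, $\mathbf s$ and $T$. By Lemma 9, replacing $u+\mathbf 1$ with $u+v$ changes the law of the sketches by at most $2n\cdot(S+1)n^2/M=O(n^{-1/2})$. Since $v$ is supported on $T$, the laws of $u+v$ and $u$ differ by at most $\|v\|_1/n^3\le1/n$.

The expected total variation distance between the two cases is therefore at most $0.02+o(1)$, a contradiction. □

An estimate in $[\operatorname{sh}(a,b),\,\kappa\operatorname{sh}(a,b)]$ separates distance at most $\lceil n/\kappa\rceil-1$ from distance $n$. This gives the following.

**Corollary 13.** *For $m\ge n^4$ and $1\le\kappa\le n/2$, every linear sketch that $\kappa$-approximates the shift distance on $\Sigma_m^n$ with probability at least $2/3$ has $\Omega(\sqrt{n/\kappa}/\log n)$ bits.*

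## 5. CONCLUSIONS AND OPEN QUESTIONS

Consider recovering a shift and $t$ mismatches, with $n^2\le m\le n^{O(1)}$. This takes $\tilde\Theta(t)$ bits with unrestricted sketches [9], and $\tilde\Theta(t+D(n))$ bits with linear shift-homomorphic sketches [2]. We have shown that linear sketches lie in between, at $\tilde\Theta(t+\sqrt{D(n)})$ bits.

Our lower bounds need at least three letters for exact testing and a polynomially large alphabet for approximation. Both questions remain open for binary strings. We also do not know whether the dependence on $\kappa$ in Corollary 13 is tight when $\kappa$ is polynomial in $n$. Finally, our decoder enumerates all shifts when $t>0$. Can a linear sketch of the same size be decoded in time $\tilde O(t+\sqrt{D(n)})$?
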